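# The best error constant attainable in polynomial time for the cosparse recovery problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive papers have lowered the noise constant $C_0$ in the error estimate for the cosparse analysis model, Liu and Zhang by passing to a non-convex problem that is NP-hard in general. We ask how small $C_0$ can be for a method that runs in polynomial time. Let $a$ be a lower $\Omega$-RIP bound of order $s+M$ and $b$ an upper bound of order $M$. For $M=\tau s$, with $\tau\ge6$ an integer and $s$ large, a deterministic iteration attains every constant above
$$C^*=\Big(a-\frac{b-a}{4\tau}\Big)^{-1/2}$$
for every tight frame, without knowing the noise level. No smaller constant is attainable if detection in the negatively spiked Wishart model is hard, as conjectured. Under the randomized Exponential Time Hypothesis the same lower bound holds with $4\tau$ replaced by $2\tau+\sqrt{4\tau^2+1}$. With unlimited time the best constant is $a^{-1/2}$. For the parameters of Liu and Zhang, who report $C_0=3.8273$, either hypothesis places the best efficient constant between $1.4703$ and $1.4705$.

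**AMS classification:** 90C26, 94A12, 68Q17

## 1. Introduction

### 1.1 Sparse synthesis model

In compressed sensing one estimates $x\in\mathbb R^d$ from data $y\in\mathbb R^m$ with $\|Ax-y\|\le\sigma$. Here $\|\cdot\|$ is the Euclidean norm. A vector is $s$-sparse if it has at most $s$ nonzero entries. Guarantees for sparse signals are usually stated through the restricted isometry constants $\delta_k$ of $A$. Cai and Zhang [4] showed that $\delta_{ts}<\sqrt{1-1/t}$ is the sharp condition for $\ell_1$ minimization when $t\ge4/3$. Global $\ell_p$ minimization with small $p$ succeeds under weaker conditions [5].

### 1.2 Cosparse analysis model

In the analysis model [6] it is $\Omega x$ that is nearly sparse. Throughout, $\Omega\in\mathbb R^{n\times d}$ satisfies $\Omega^T\Omega=I$. If $S_0$ indexes the $s$ largest entries of $\Omega x$ in magnitude, the standard estimate reads
$$\|x-\hat x\|\le C_0\sigma+C_1\frac{\|\Omega_{S_0^c}x\|_1}{\sqrt s}.\tag{1}$$
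We study it under the condition
$$\begin{aligned}\|A\Omega^Tw\|^2&\ge a\|\Omega^Tw\|^2&&\text{for all $(s+M)$-sparse }w,\\ \|A\Omega^Tw\|^2&\le b\|\Omega^Tw\|^2&&\text{for all $M$-sparse }w.\end{aligned}\tag{2}$$
The $\Omega$-RIP gives (2) with $a=1-\delta_{s+M}$ and $b=1+\delta_M$. These two inequalities are the part of the $\Omega$-RIP used in [1, 2].

For $M=6s$ and $\delta_{7s}\le0.5$, Candès et al. [2] obtained $C_0=62$ for $\ell_1$ analysis. The comparison value of Li and Lin [3] is $10.57$. Liu and Zhang [1] considered
$$\min_x\|\Omega x\|_p^p\quad\text{s.t.}\quad\|Ax-y\|\le\sigma,\tag{3}$$
and reported $C_0=3.8273$ for $p=0.5$, $a=0.5$, $b=1.4$. We do not use their estimate, whose proof applies the $\ell_1$ cone inequality to an $\ell_p$ minimizer.

### 1.3 The best constant of an efficient method

The estimate in [1] concerns a global minimizer and is presented as independent of any algorithm. This raises a question. *How far can $C_0$ be lowered by an algorithm that runs in polynomial time, and does intractable optimization allow a smaller constant?*

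We first attain every $C_0>C^*$ (Theorem 3.6). Second, we prove that $C^*$ is optimal under the spiked Wishart conjecture (Theorem 4.2). Finally, we prove an almost identical bound from a worst-case hypothesis (Theorem 4.6). Under either hypothesis, computation costs accuracy whenever $b>a$, however close $A$ is to an isometry.

The closest algorithmic results we know are those of Liu and Barber [7], who optimize over thresholding operators, and of Axiotis and Sviridenko [8], who bound the sparsity needed to reach a small residual. Hardness results for sparse regression [9, 10, 12] concern badly conditioned matrices. Lin, Mirrokni and Woodruff [11] recently determined the exponent of the condition number in the problem of [8], assuming the Small-Set Expansion Hypothesis. These works do not identify the best error constant.

### 1.4 Organization of the paper

Section 2 fixes the computational model and removes the frame. Section 3 proves the error bound, and Section 4 proves the lower bounds. Section 5 evaluates the constants, and Section 6 concludes.

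## 2. Preliminaries

Fix rationals $0<a<b$ and an integer $\tau\ge1$. Put $M=\tau s$ and $D=b-a$.

**Definition 2.1.** A constant $C_0$ is *attainable* if there are $C_1$, $s_0$ and an algorithm with the following property. Its input is a rational tuple $(A,\Omega,y,\sigma,s)$ with $s\ge s_0$ and an accuracy parameter $P$. It runs in time polynomial in $P$ and the input length. Whenever (2) holds and $\|Ax-y\|\le\sigma$, its output satisfies (1), up to an additive error $2^{-P}\|y\|$, with probability at least $2/3$.

Our algorithm is deterministic and does not use $\sigma$. Our lower bounds use only $\Omega=I$ and exactly sparse signals.

We use random sparsification, as in Maurey's argument and the polytope representation of [4]. If a random set $T$ contains $i$ with probability $r_i$, the *sparsification* of $v$ is $\tilde v_i=v_i\mathbf 1_{i\in T}/r_i$. Terms with $v_i=0$ are read as zero. Then
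$$\mathbb E\tilde v=v,\qquad \mathbb E\|\tilde v\|^2=\sum_i v_i^2/r_i.$$
If $\sum r_i\le L$ for an integer $L$, we can choose $T$ with $|T|\le L$ always, because the polytope $\{r\in[0,1]^n:\sum r_i\le L\}$ has $0/1$ vertices.

The following lifting is implicit in the computations of [3]. Set
$$B=\begin{pmatrix}A\Omega^T\\ \sqrt a\,(I-\Omega\Omega^T)\end{pmatrix},\qquad y'=\begin{pmatrix}y\\0\end{pmatrix},\qquad H=B^TB-aI.$$
Since $w^THw=\|A\Omega^Tw\|^2-a\|\Omega^Tw\|^2$, condition (2) gives
$$w^THw\ge0\ \text{ for $(s+M)$-sparse }w,\qquad w^THw\le D\|w\|^2\ \text{ for $M$-sparse }w.\tag{4}$$

**Lemma 2.2.** *Let $1\le j\le M/4$. Suppose that $\|z-w\|\le C_0\|Bw-y'\|$ for every $(s+j)$-sparse $w$. Then $\hat x=\Omega^Tz$ satisfies (1) with $C_1=(1+C_0\sqrt b)\sqrt{s/(4j)}$.*

*Proof.* Let $w$ keep the $s+j$ largest entries of $\Omega x$. Put $v=\Omega x-w$ and $\zeta=\|\Omega_{S_0^c}x\|_1$, so that $j\|v\|_\infty+\|v\|_1\le\zeta$. If $v\neq0$, sparsify it with $r_i=|v_i|/\max(\|v\|_\infty,\|v\|_1/M)$ and $|T|\le M$. Then $\mathbb E\|\tilde v\|^2\le\zeta^2/(4j)$. Jensen's inequality and (4) give
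$$\|v\|\le\frac{\zeta}{2\sqrt j},\qquad \|Bv\|\le\frac{\sqrt b\,\zeta}{2\sqrt j}.$$
Finally, $\|\hat x-x\|\le\|z-\Omega x\|\le C_0(\sigma+\|Bv\|)+\|v\|$. ∎

**Remark 1.** With unlimited time and $\tau\ge2$, the best constant is $a^{-1/2}$. Indeed, for $j=\lfloor s/2\rfloor$ the map $Bw\mapsto w$ is $a^{-1/2}$-Lipschitz on the images of $(s+j)$-sparse vectors. Extend it by Kirszbraun's theorem, as in [15], and apply Lemma 2.2. The example $A=\sqrt aI$, $\Omega=I$, $y=0$, $x=\pm\sigma e_1/\sqrt a$ shows that no smaller constant is possible.

**Remark 2.** Problem (3) has $C_0\ge2a^{-1/2}$ for every $p$. Take the same matrices, let $x$ be a large positive multiple of $e_1$, and let $y=Ax-\sigma e_1$. The minimizer is $x-2\sigma e_1/\sqrt a$.

## 3. Related lemmas and the error bound

Fix $j$ as in Lemma 2.2. Put $k=s+j+1$ and $L=M-j-1$, and assume $L>k$. Then (4) holds at the orders $k+L$ and $L$.

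A *correction with loss $\kappa$* is a map $\Lambda:\mathbb R^n\to\mathbb R^n$ such that
$$h^THh+2\langle\Lambda(z),h\rangle\ge-\kappa\|h\|^2,\qquad h=w-z,\tag{5}$$
for every $z$ and every $k$-sparse $w$. We construct two explicit corrections, and then show that loss $\kappa$ leads to the constant $(a-\kappa)^{-1/2}$.

If $z$ is $k$-sparse, take $\Lambda(z)=0$. Otherwise there is a unique $\chi>0$ such that
$$\alpha_i=\min(1,|z_i|/\chi)\quad\text{satisfies}\quad\sum_i\alpha_i=k.$$
These are the weights of the $k$-support norm [14]. It suffices to treat $z\ge0$ and $\chi=1$. In general, choose a diagonal sign matrix $E$ with $Ez\ge0$, apply the construction to $Ez/\chi$ and $EHE$, and multiply the result by $\chi E$.

Choose $S\supset\operatorname{supp}w$ with $|S|=k$, and write
$$I_i=\mathbf 1_{i\in S},\qquad V=\sum_i\alpha_i(1-\alpha_i),\qquad \xi_i=H_{ii}/D\in[0,1].$$

**Lemma 3.1.** *For every $g\ge0$,*
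$$\|h\|^2-2\langle g-\alpha,h\rangle\ge V-\sum_i\alpha_i(g_i-1)^2-\sum_i(I_i-\alpha_i)(g_i^2-1).$$
*In particular, $V\le\|h\|^2-2\langle\mathbf 1-\alpha,h\rangle$.*

*Proof.* The function $f(u)=u^2-2(g_i-\alpha_i)u$ is at least $-(g_i-\alpha_i)^2$, and it decreases for $u\le-\alpha_i$. If $i\notin S$, then $h_i=-z_i\le-\alpha_i$. In both cases,
$$f(h_i)\ge2g_i\alpha_i-\alpha_i^2-I_ig_i^2=\alpha_i(1-\alpha_i)-\alpha_i(g_i-1)^2-(I_i-\alpha_i)g_i^2.$$
Sum over $i$ and use $\sum(I_i-\alpha_i)=0$. ∎

The first correction is simple and works at every sparsity.

**Lemma 3.2.** *There is a correction with loss $\kappa=Dk/(4(L-k))$.*

*Proof.* Put $t=L/k$ and $\pi_i=\min(1,t\alpha_i)$. Let $e_i=z_i/2$ if $\pi_i<1$, and $e_i=0$ otherwise. Sparsify $e$ with probabilities $\pi_i$ and $|T|\le L$. The vector $h+2e-\tilde e$ is supported in $S\cup T$. Applying (4) to it and taking expectations gives
$$0\le h^THh+2\langle He,h\rangle+\mathbb E\,\tilde e^TH\tilde e.$$
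The last term is at most
$$D\sum_i\frac{e_i^2}{\pi_i}=\frac D{4t}\sum_{\alpha_i<1/t}\alpha_i\le\frac{DV}{4(t-1)}=\kappa V.$$
By Lemma 3.1 we may take $\Lambda=He-\kappa(\mathbf 1-\alpha)$. ∎

To replace $L-k$ by essentially $L$, we avoid spending samples on $S$. The sampling will then depend on the unknown set $S$, while $\Lambda$ must not. The next lemma reconciles these requirements.

**Lemma 3.3.** *Let $t\ge5$ and $\pi_i=\min(1,t\alpha_i)$. There are explicit $\theta_i\in[\frac12,1]$ and $g_i\in[0,2]$, independent of $w$ and $S$, with the following property. For every $S$ there are probabilities $r_i\ge\frac78\pi_i$ with $\sum_{i\notin S}r_i\le tk$ such that, for $e_i=(1-\theta_i)z_i$,*
$$\mathcal E:=\sum_ie_i^2\Big(\frac{1-\xi_i}{\pi_i}+\xi_i\Big)+\sum_{i\notin S}\xi_i\theta_i^2z_i^2\Big(\frac1{r_i}-1\Big)\le\frac{\|h\|^2-2\langle g-\alpha,h\rangle}{4t}.$$
*Moreover, $\theta_i=r_i=1$ whenever $\pi_i=1$.*

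*Proof. Step 1: the probabilities.* Put $\alpha_*=1/(t+2)\le1/7$, and call $i$ *small* if $\alpha_i<\alpha_*$. Let
$$\beta_i=\min(\alpha_i,\alpha_*,1-\alpha_i),\qquad\Delta=\frac1k\sum_i(I_i-\alpha_i)\beta_i.$$
Then $|\Delta|\le\alpha_*$. For small $i$, set
$$\theta_i=\frac12+\frac{\alpha_i}4+\frac{\alpha_i^2}2,\qquad r_i=\frac{t\alpha_i(1+\alpha_i)}{1-\Delta}.$$
For the other indices set $\theta_i=r_i=\pi_i$, which is at least $5/7$. Since $t\alpha_*(1+\alpha_*)\le1-\alpha_*$, we have $\frac78\pi_i\le r_i\le1$.

For every $i$ we have $r_i\le t\alpha_i(1+\beta_i)/(1-\Delta)$. This is clear if $i$ is small or $\beta_i=\alpha_*$. In the remaining case $\alpha_i>6/7$, and the right side exceeds $1$. Also,
$$\sum_{i\notin S}\alpha_i(1+\beta_i)\le k+\sum_i\alpha_i\beta_i-\sum_{i\in S}\beta_i=k(1-\Delta).$$
Hence $\sum_{i\notin S}r_i\le tk$.

*Step 2: a bound linear in the $I_i$.* For small $i$, expanding the squares gives
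$$4(1-\theta_i)^2\le1-\alpha_i-\tfrac32\alpha_i^2,\qquad\frac{4\theta_i^2}{1+\alpha_i}\le1+\tfrac94\alpha_i^2\le u:=1.05.\tag{6}$$
For these $i$ put
$$U_i=4(1-\theta_i)^2(1-\xi_i+\xi_it\alpha_i),\qquad \mu_i=\frac{4\xi_i\theta_i^2\alpha_i}{1+\alpha_i},\qquad\mu_i'=\mu_i(1-t\alpha_i-t\alpha_i^2).$$
Then $0\le\mu'_i\le\mu_i\le u\xi_i\beta_i$, and index $i$ contributes $\alpha_iU_i+(1-I_i)(\mu'_i-\mu_i\Delta)$ to $4t\mathcal E$.

For the other indices put $U_i=4\pi_i(1-\pi_i)$ and $\mu_i=\mu'_i=0$. With $\xi'=\xi_i(1-\pi_i)$, such an index contributes at most
$$4\alpha_i\big[(1-\pi_i)^2(1-\xi')+\pi_i^2\xi'\big]\le\alpha_iU_i,$$
because the bracket increases in $\xi'$ and $\xi'\le1-\pi_i$.

Let $\bar\mu=k^{-1}\sum\mu_i\in[0,u]$. By the Cauchy–Schwarz inequality,
$$\Delta\sum_{i\in S}\mu_i\le\frac uk\Big(\sum_{i\in S}\beta_i\Big)^2\le u\sum_iI_i\beta_i^2.$$
Therefore
$$4t\mathcal E\le\sum_i\big[\alpha_iU_i+(1-\alpha_i)\mu'_i+u\alpha_i\beta_i^2\big]-\sum_i(I_i-\alpha_i)\phi_i,$$
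where $\phi_i=\mu'_i+\bar\mu\beta_i-u\beta_i^2$ does not depend on $S$.

Define $g_i=\sqrt{1+\phi_i}$. If $\phi_i\ge0$, then $|g_i-1|\le\phi_i/2$. Otherwise $|g_i-1|\le u\beta_i^2$. In both cases $|g_i-1|\le(\mu_i+u\beta_i)/2$. By Lemma 3.1 it remains to show, for $\alpha_i>0$, that
$$U_i+(1-\alpha_i)\frac{\mu'_i}{\alpha_i}+u\beta_i^2+\frac{(\mu_i+u\beta_i)^2}4\le1-\alpha_i.\tag{7}$$

*Step 3: proof of (7).* Drop the index, and note that $u+u^2/4<4/3$.

If the index is not small, it suffices to show $4\pi(1-\pi)+\alpha+\frac43\beta^2\le1$. For $\pi=1$ this follows from $\beta^2\le(1-\alpha)/7$. For $\pi<1$ we have $\alpha\le\pi/5$, and $4\pi(1-\pi)+\pi/5\le47/49$ on $[5/7,1]$. The claim follows since $\beta^2\le1/49$.

If the index is small, then $\beta=\alpha$, and the left side of (7) is convex in $\xi$. At $\xi=0$ it is at most $1-\alpha-\frac32\alpha^2+\frac43\alpha^2$, by (6). At $\xi=1$ it is at most
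$$\begin{aligned}&(1-\alpha)\big[t\alpha+(1+\tfrac94\alpha^2)(1-t\alpha-t\alpha^2)\big]+(u+u^2)\alpha^2\\&\qquad\le(1-\alpha)\big[1-(t-\tfrac94)\alpha^2\big]+2.16\alpha^2.\end{aligned}$$
This is at most $1-\alpha$, since $(1-\alpha)(t-\frac94)\ge\frac67\cdot\frac{11}4>2.16$. ∎

**Lemma 3.4.** *Let $0<\varepsilon<1$, $\varepsilon L\ge2$ and $t=(1-\varepsilon)L/k\ge5$. Put $\eta=6/(\varepsilon^2L)$. There is a correction with loss $\kappa=D/(4t)+3b\eta$.*

*Proof.* Use Lemma 3.3 and put $v=h+e$, so that $v_i=-\theta_iz_i$ off $S$. Sparsify $e$ with probabilities $\pi_i$. Sparsify $v$ with probability $1$ on $S$ and $r_i$ off $S$. In both cases choose the indices independently.

Let $J$ count the chosen indices, omitting $S$ in the second case. Conditionally on any one index being chosen, $J$ has mean at most $(1-\varepsilon/2)L$ and variance at most $L$. Let $X$ be its deviation from that mean. If $J>L$, then $X>\varepsilon L/2$, so
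$$J/L\le1+X/L\le6X^2/(\varepsilon L)^2.$$
Thus the conditional expectation of $(J/L)\mathbf 1_{J>L}$ is at most $\eta$.

When $J\le L$ we can apply (4). When $J>L$ we still have
$$\tilde v^TH\tilde v\ge-b\|\tilde v\|^2,\qquad \tilde e^TH\tilde e\le(D+bJ/L)\|\tilde e\|^2.$$
The first bound holds because $H\succeq-aI$. The second follows by splitting $\tilde e$ into $\lceil J/L\rceil$ blocks. Independence now gives
$$v^THv+D\sum_{i\notin S}\xi_iv_i^2\Big(\frac1{r_i}-1\Big)\ge-b\eta\,\mathbb E\|\tilde v\|^2,$$
$$e^THe+D\sum_i\xi_ie_i^2\Big(\frac1{\pi_i}-1\Big)\le(D+b\eta)\,\mathbb E\|\tilde e\|^2.$$
Subtracting, we get
$$h^THh+2\langle He,h\rangle\ge-D\mathcal E-b\eta\big(\mathbb E\|\tilde v\|^2+\mathbb E\|\tilde e\|^2\big).$$

Let $W=t^{-1}\sum_{\alpha_i<1/t}\alpha_i\le V/4$. Then $\|e\|^2\le\mathbb E\|\tilde e\|^2\le W/4$ and $\mathbb E\|\tilde v\|^2\le2\|h\|^2+2\|e\|^2+\frac87W$. So the two expectations sum to at most $2\|h\|^2+V$. Lemmas 3.1 and 3.3 give (5) with
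$$\Lambda=He-\frac D{4t}(g-\alpha)-b\eta(\mathbf 1-\alpha).\qquad∎$$

**Lemma 3.5.** *Let $\Lambda$ be either correction above. Suppose that $\nu=a-\kappa>0$ and $C_0>\nu^{-1/2}$. With a suitable step $\gamma\asymp n^{-4}$, the iteration*
$$z\leftarrow z-\gamma\big(B^T(Bz-y')-\Lambda(z)\big),\tag{8}$$
*started at $0$, gives after $O(n^4P)$ steps a point $z$ such that*
$$\|z-w\|\le C_0\|Bw-y'\|+2^{-P}\|y\|\quad\text{for every $(s+j)$-sparse }w.$$
*The implied constants depend only on $a,b,\nu,C_0$.*

*Proof.* Write $\varrho=\|Bw-y'\|$ and $\Phi=B^T(Bz-y')-\Lambda(z)$. By (5),
$$\varrho^2\ge2\langle B^T(Bz-y'),h\rangle+a\|h\|^2+h^THh\ge2\langle\Phi,h\rangle+\nu\|h\|^2.$$

Next we bound $\|\Phi\|$. If $z$ is not $k$-sparse, the $\alpha_i$ outside $\operatorname{supp}w$ sum to at least $1$, because $w$ is $(k-1)$-sparse. Hence $\chi\le\|h\|_1\le\sqrt n\|h\|$. The trace gives $\|B\|^2,\|H\|\le bn$. The formulas for $\Lambda$ then give $\|\Lambda(z)\|\le3bn^2\|h\|$. Consequently
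$$\|\Phi\|^2\le K(\nu\|h\|^2+\varrho^2),\qquad K=16b^2n^4/\nu+bn.$$

Choose $\epsilon\in(0,1)$ with $(1+\epsilon)/(1-\epsilon)<\nu C_0^2$, and take $\gamma=\epsilon/K$. The next error vector is $h+\gamma\Phi$, and
$$\|h+\gamma\Phi\|^2\le\big(1-\gamma\nu(1-\epsilon)\big)\|h\|^2+\gamma(1+\epsilon)\varrho^2.$$
Iterate this inequality, starting from $\|h\|=\|w\|\le(\|y\|+\varrho)/\sqrt a$. ∎

The last inequality holds at every $z$. Hence each update can be rounded to polynomially many bits, and the rounding errors are absorbed in the additive term.

**Theorem 3.6.** *Let $\Omega^T\Omega=I$, assume (2), and let $\hat x=\Omega^Tz$ with $z$ computed by (8).*

*(i) Suppose $\nu=a-Dk/(4(L-k))>0$. Then (1) holds, to any prescribed accuracy, for every $C_0>\nu^{-1/2}$, with $C_1=(1+C_0\sqrt b)\sqrt{s/(4j)}$.*

*(ii) Suppose $\tau\ge6$ and $b/a<1+4\tau$. Then every*
$$C_0>C^*=\Big(a-\frac{b-a}{4\tau}\Big)^{-1/2}$$
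*is attainable, deterministically and without knowledge of $\sigma$.*

*Proof.* Part (i) follows from Lemmas 3.2, 3.5 and 2.2. For (ii), use Lemma 3.4 with $j=\lceil\varepsilon s\rceil$. As $s\to\infty$,
$$\eta\to0,\qquad t\to\frac{(1-\varepsilon)(\tau-\varepsilon)}{1+\varepsilon}.$$
So for small $\varepsilon$ and all large $s$ we have $t\ge5$, and $a-\kappa$ exceeds $C_0^{-2}$ by a fixed amount. Lemmas 3.5 and 2.2 give (1) with $C_1\le(1+C_0\sqrt b)/(2\sqrt\varepsilon)$. ∎

## 4. Related lemmas and the lower bounds

In this section $\Omega=I$, the signal is an indicator $x=\mathbf 1_S$ with $|S|=s$, and $u=x/\sqrt s$. We start from a matrix that almost annihilates the hidden vector $x$. We then add a row measuring $\sum_i x_i$. This row reveals nothing beyond $s$, but it improves the lower bound in (2).

**Lemma 4.1.** *Let $\lambda>0$, and let $\mu\in(0,1)$ solve $\mu(1-\mu+\lambda(\tau+1))=\lambda$. Put $c=\mu/(1+\lambda\tau-\mu)$. Suppose that an attainable $C_0$ satisfies $C_0^{-2}>a-cD$. Then there are $\varepsilon>0$ and $\gamma<1$ with the following property. Let $s$ be large, and let $G,y_0$ satisfy*

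1. *$\|Gx-y_0\|^2\le\varepsilon s$;*
2. *$\|Gw\|^2\ge(1-\varepsilon)\|w\|^2-\langle w,u\rangle^2$ for $(s+M)$-sparse $w$;*
3. *$\|Gw\|^2+\frac\lambda s(\sum w_i)^2\le(1+\lambda\tau+\varepsilon)\|w\|^2$ for $M$-sparse $w$.*

*Then a vector $\hat x$ with $\|\hat x-x\|\le\gamma\|x\|$ can be computed from $(G,y_0,s)$ in randomized polynomial time.*

*Proof.* We first show that, for $(s+M)$-sparse $w$,
$$\|w\|^2-\langle w,u\rangle^2+\frac\lambda s\Big(\sum w_i\Big)^2\ge\mu\|w\|^2.\tag{9}$$
Let $T\supset\operatorname{supp}w$ have size $(\tau+1)s$, adding zero coordinates if necessary, and write $|T\cap S|=\theta s$. We need $u_Tu_T^T\preceq(1-\mu)I+\frac\lambda s\mathbf 1\mathbf 1^T$ on $\mathbb R^T$. By the Sherman–Morrison formula, this is equivalent to
$$\theta-\frac{\lambda\theta^2}{1-\mu+\lambda(\tau+1)}\le1-\mu.$$
The left side increases on $[0,1]$, and equality holds at $\theta=1$. This proves (9).

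Choose $\nu$ with $\max(0,a-cD)<\nu<\min(a,C_0^{-2})$. The inequality $a-\nu<cD$ is equivalent to $(a-\nu)/\mu<(b-\nu)/(1+\lambda\tau)$. Choose $\kappa$ strictly between these two numbers, and set
$$A=\begin{pmatrix}\sqrt\nu\,I\\ \sqrt\kappa\,G\\ \sqrt{\kappa\lambda/s}\,\mathbf 1^T\end{pmatrix},\qquad y=\begin{pmatrix}0\\ \sqrt\kappa\,y_0\\ \sqrt{\kappa\lambda s}\end{pmatrix}.$$
For small $\varepsilon$, conditions 2 and 3 and (9) imply (2) with a margin. Condition 1 gives $\|Ax-y\|^2\le(\nu+\kappa\varepsilon)\|x\|^2$. We may assume $C_0\sqrt{\nu+\kappa\varepsilon}<1$, and we take $\gamma$ between this number and $1$. The margins allow rational approximation of the input, and the assumed algorithm returns the required $\hat x$. ∎

The first hypothesis is a case of the conjectured hardness of the spiked Wishart model below its spectral threshold. Bandeira, Kunisky and Wein [13] support it by a low-degree lower bound. Negative spikes were used for the hardness of sparse regression in [12].

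**Hypothesis W.** Fix $\rho,\theta\in(0,1)$. Let $S$ contain each $i\le d$ independently with probability $\rho$, and put
$$v=\frac{\mathbf 1_S-\rho\mathbf 1}{\sqrt{\rho(1-\rho)d}},\qquad \Sigma=I-\theta vv^T.$$
Take $\Sigma=I$ in the rare event that $\theta\|v\|^2\ge1$. Then no randomized polynomial-time test distinguishes $d$ samples of $N(0,\Sigma)$ from $d$ samples of $N(0,I)$ with error probability tending to zero.

**Theorem 4.2.** *Under Hypothesis W, every attainable constant satisfies*
$$C_0^{-2}\le a-\frac{b-a}{4\tau}.$$

*Proof.* Suppose not. Apply Lemma 4.1 with $\lambda=2/(2\tau+1)$, for which $\mu=1/(2\tau+1)$ and $c=1/(4\tau)$. Decrease $\varepsilon$ so that $\gamma^2+\varepsilon<1$.

Choose $\theta$ close to $1$ and $\rho$ small. In the spiked case, with probability tending to one, we have $s\sim\rho d$ and $\|\Sigma-(I-uu^T)\|\le\varepsilon/2$.

Let the rows of $G$ be the first $\lfloor d/2\rfloor$ samples, divided by $\sqrt{\lfloor d/2\rfloor}$. Since $\rho$ is small, the usual concentration and net argument [2, 16] shows that, with probability tending to one,
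$$\big|\|Gw\|^2-w^T\Sigma w\big|\le\tfrac\varepsilon2\|w\|^2\quad\text{for all $(s+M)$-sparse }w.$$
Thus conditions 1–3 hold with $y_0=0$.

Run the algorithm $d$ times for each candidate value of $s$. With high probability some output satisfies $\|\hat x-x\|\le\gamma\|x\|$. For that output, $\langle\hat x,u\rangle^2\ge(1-\gamma^2)\|\hat x\|^2$. The variance of a sample in its direction is therefore at most $\gamma^2+\varepsilon<1$. In the unspiked case every direction has variance $1$.

The unused samples estimate these polynomially many variances to any fixed accuracy, with exponentially small failure probability. This distinguishes the two cases, a contradiction. ∎

The second hypothesis is the *randomized Exponential Time Hypothesis* (rETH): for some $c>0$, no bounded-error randomized algorithm solves 3-SAT on $N$ variables in time $2^{cN}$. We now build $G$ from a formula.

Let $q$ be a fixed power of $5$. A *subspace instance* is a pair $\mathcal A,\mathcal B\subset\mathbb F_q^{2\ell}$ of common zero sets of homogeneous polynomials of degree at most $3$. A *solution* is an $\ell$-dimensional subspace $Z$ with $Z\subset\mathcal A$ and $Z^\perp\subset\mathcal B$.

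**Lemma 4.3.** *There is a randomized polynomial-time map from 3-CNF formulas with $N$ variables and $O(N)$ clauses to subspace instances with $\ell=O(N/\sqrt{\log N})$, with the following property. If the formula has exactly one satisfying assignment, then with probability at least $2^{-o(N)}$ the instance has exactly one solution, and the assignment can be read from that solution.*

*Proof. Step 1: grouping.* We group variables, as in lower bounds for graph homomorphism [20]. Put $h=\lfloor\frac13\sqrt{\log_2N}\rfloor$. After padding with forced variables and repeated clauses, divide both the variables and the clauses into groups of size $h$. Let $\Gamma$ be the set of all groups, and let $r=|\Gamma|\asymp N/h$.

All variable groups have one common *type*. The type of a clause group lists, for each of its $3h$ literals, the sign and the position of the variable within its own group. For $1\le i\le3h$, let $g_i$ send a clause group to the variable group of its $i$-th literal, and let it fix the variable groups.

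A *label* of variable type is a word in $\{0,1\}^h$. A label of a given clause type is a $3h$-tuple of such words that satisfies the clauses described by that type. Let $g_i$ send this label to its $i$-th word, and let it fix the variable labels. The set $\mathcal L$ of labels has size at most $2^h+(2h)^{3h}2^{3h^2}\le\sqrt N$ for large $N$.

Satisfying assignments correspond bijectively to type-preserving maps $\Gamma\to\mathcal L$ that commute with all the $g_i$. Let $f$ be the unique such map.

*Step 2: tags.* Put $J=\lfloor\log_2r\rfloor+1$. Give each $v\in\Gamma$ an independent *tag* $(j,i)$, by choosing $j$ uniformly in $\{0,\dots,J-1\}$ and then $i$ uniformly in $\{1,\dots,2^j\}$. Choose a uniformly random subset $E\subset\mathcal L\times\{0,\dots,J-1\}$. Define the set of *slots*
$$\Theta=\{(l,j,i):(l,j)\in E,\ 1\le i\le2^j\}.$$

The map $v\mapsto(f(v),\operatorname{tag}v)$ is a bijection onto $\Theta$ with probability at least $2^{-|\mathcal L|J}J^{-r}e^{-r}=2^{-o(N)}$. To see this, split each fibre of $f$ into pieces whose sizes are distinct powers of two. The first two factors account for choosing $E$ and every $j$ according to these pieces. A piece of size $m$ then receives distinct tags with probability $m!/m^m\ge e^{-m}$. Assume from now on that the map is a bijection.

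*Step 3: a partition problem.* Pad $\mathcal L$ to size $r$ with labels of a new type, fixed by every $g_i$. Let $\Gamma'$ be a copy of $\Gamma$, and put
$$\mathcal P=\Gamma\sqcup\mathcal L\sqcup\Gamma'\sqcup\Theta.$$
Colour $\Gamma\cup\mathcal L$ by type and $\Gamma'\cup\Theta$ by tag. Extend the $g_i$ by the identity. Let $g_0$ send each copy to its original and each slot to its label, and let it fix all other points. Give weight $\omega=1$ to $\Gamma'$, weight $-1$ to $\Theta$, and weight $0$ to the rest.

Call a partition of $\mathcal P$ *admissible* if:

- it has $2r$ parts;
- each part is monochromatic and has total weight $0$ modulo $5$;
- each of $g_0,\dots,g_{3h}$ maps parts into parts.

The sets $\{l\}\cup f^{-1}(l)$, together with the pairs given by Step 2, form an admissible partition. We claim that there is no other.

In an admissible partition, every part in $\Gamma'\cup\Theta$ has at least two points. Suppose that $m$ of these parts contain no slot. Each of those has at least five points, so $\Gamma'\cup\Theta$ has at most $r-3m/2$ parts. If the part of $v\in\Gamma$ contains no label, then the part of its copy contains no slot and is mapped into it by $g_0$. So $\Gamma\cup\mathcal L$ has at most $r+m$ parts.

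The total $2r$ forces $m=0$. It follows that $\Gamma'$ is matched with $\Theta$, and that each part in $\Gamma\cup\mathcal L$ contains exactly one label. These labels define a type-preserving map commuting with $g_1,\dots,g_{3h}$, which must be $f$. Labels and tags then determine the matching. This proves the claim.

*Step 4: the polynomials.* Work in $(\mathbb F_q^{\mathcal P})^3$, so that $\ell=6r$. Define $\mathcal B$ by $v_1\cdot v_3=v_2\cdot v_3=0$. Define $\mathcal A\subset\mathcal B$ by the further equations
$$(v_1\odot v_2)\cdot v_3=0,\qquad \mathbf 1_C\cdot v_3=0,\qquad (v_1\circ g_i)\cdot v_3=0,\qquad\omega\cdot v_1=0,$$
for all colour classes $C$ and all $0\le i\le3h$. Here $\odot$ is the entrywise product.

Let $Z$ be a solution. By polarization, the maps $v\mapsto(v_3,0,v_1)$ and $v\mapsto(0,v_3,v_2)$ send $Z$ into $Z^\perp$ and $Z^\perp$ into $Z$. Composing them shows that $Z$ is invariant under $v\mapsto(0,v_1,0)$ and $v\mapsto(v_2,0,0)$. Hence $Z=U\oplus U\oplus U'$. The inclusions $Z,Z^\perp\subset\mathcal B$ give $U'=U^\perp$, and so $\dim U=2r$.

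The first two further equations say that $U$ is an algebra containing every $\mathbf 1_C$. Thus $U$ consists of the functions constant on the parts of a partition with monochromatic parts. The last two equations say that this partition is admissible. Conversely, an admissible partition gives a solution in this way. ∎

Given a subspace instance, define a matrix indexed by the lines through the origin of $\mathbb F_q^{2\ell}$:
$$F_{\alpha\beta}=q^{-\ell}\,(q\mathbf 1_{\alpha\perp\beta}-1).$$
Let $w=(w_1,w_2)$, where $w_1$ is indexed by the lines in $\mathcal A$ and $w_2$ by the lines in $\mathcal B$. Extend both by zero, and set
$$Gw=Fw_1-w_2,\qquad y_0=-q^{-\ell}\mathbf 1.$$
For a solution $Z$, let $S_1$ and $S_2$ be the sets of lines in $Z$ and $Z^\perp$. Put $S=S_1\sqcup S_2$ and $u_i=\mathbf 1_{S_i}/\sqrt{|S_i|}$. Thus $s=2(q^\ell-1)/(q-1)$.

**Lemma 4.4.** *Fix $\varepsilon>0$, and let $q$ be sufficiently large in terms of $\varepsilon$ and $\tau$. If $Z$ is the only solution, then $G\mathbf 1_S=y_0$, and every $(s+M)$-sparse $w$ satisfies*
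$$\big|\|Gw\|^2-\|w\|^2+2\langle w,u_1\rangle\langle w,u_2\rangle\big|\le\varepsilon\|w\|^2.$$

*Proof.* Implied constants in this proof are independent of $q$ and $\ell$. Counting orthogonal lines gives
$$F\mathbf 1_{S_1}=\mathbf 1_{S_2}-q^{-\ell}\mathbf 1,\qquad F^2=I-(q-1)q^{-2\ell}\mathbf 1\mathbf 1^T.$$
The first identity gives $G\mathbf 1_S=y_0$. The second gives $\|Gw\|^2=(1+O(1/q))\|w\|^2-2w_2^TFw_1$.

It remains to bound the Frobenius norm of $F-u_2u_1^T$ on $\operatorname{supp}w_2\times\operatorname{supp}w_1$. Its entries are $O(1/s)$ at orthogonal pairs outside $S_2\times S_1$, and $O(1/(qs))$ elsewhere. A line outside $Z^\perp$ is orthogonal to at most $s/q$ lines of $Z$. So it suffices to prove the following claim.

*Claim. Fix $\varepsilon'>0$ and let $q$ be large. Let $T_1$ be a set of lines in $\mathcal A$, none of them in $Z$, and let $T_2$ be a set of lines in $\mathcal B$. If both have size at most $(\tau+1)s$, then fewer than $\varepsilon's^2$ pairs in $T_1\times T_2$ are orthogonal.*

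Suppose otherwise. After discarding lines of low degree, we may assume that $|T_1|\gtrsim s$ and that each line of $T_1$ is orthogonal to $\gtrsim s$ lines of $T_2$. Let $X$ and $Y$ be the sets of nonzero vectors on the lines of $T_1$ and $T_2$. Then $|X|,|Y|\asymp q^\ell$. For a nontrivial additive character $\psi$,
$$\sum_{x\in X,\,y\in Y}\psi(x\cdot y)=(q-1)\sum_{\alpha\in T_1,\,\beta\in T_2}(q\mathbf 1_{\alpha\perp\beta}-1)\gtrsim q^{2\ell}.$$
Hölder's inequality gives $\sum_y|\sum_{x\in X}\psi(x\cdot y)|^4\gtrsim q^{5\ell}$. Hence $x_1+x_2=x_3+x_4$ has $\gtrsim|X|^3$ solutions in $X$.

We now use additive combinatorics, as in stabilizer testing [21]. The Balog–Szemerédi–Gowers theorem and Ruzsa's bounded-torsion theorem [17, Chapters 2 and 5] together give the following statement. If a subset $X$ of an $\mathbb F_5$-vector space has at least $c|X|^3$ such quadruples, then some subgroup $\mathcal H$ satisfies $|\mathcal H|\le|X|/c'$ and $|\mathcal H\cap X|\ge c'|X|$, where $c'>0$ depends only on $c$.

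We pass from $\mathcal H$ to an $\mathbb F_q$-subspace. Let $W_j$ be the set of vectors $v$ for which the subgroup $\{\lambda\in\mathbb F_q:\lambda v\in\mathcal H\}$ has index at most $5^j$. These sets are closed under scalars, and $W_i+W_j\subset W_{i+j}$. Counting pairs $(\lambda,v)$ with $\lambda\ne0$ and $\lambda v\in\mathcal H$ gives
$$|W_j|\le2\cdot5^j|\mathcal H|\qquad\text{when }q\ge2\cdot5^j.$$
Since $\mathcal H$ contains a constant fraction of $X$, averaging over the lines of $T_1$ gives $j=O(1)$ with $|W_j\cap X|\gtrsim q^\ell$.

If $v\in W_{4j}\setminus W_{2j}$, the $q$ sets $\lambda v+W_j$ are disjoint subsets of $W_{5j}$. This is impossible for large $q$. So $W=W_{2j}=W_{4j}$ is an $\mathbb F_q$-subspace. Its size is $\asymp q^\ell$, so its dimension is $\ell$. It meets $X$, so $W\ne Z$.

A constant fraction of $W$ lies in $\mathcal A$. A nonzero polynomial of degree at most $3$ vanishes on at most a fraction $3/q$ of a vector space. Hence $W\subset\mathcal A$.

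The lines of $T_1$ in $W$ form $\gtrsim s^2$ orthogonal pairs with $T_2$. Lines outside $W^\perp$ account for only $O(s^2/q)$ of these pairs. So a constant fraction of $W^\perp$ lies in $\mathcal B$, and therefore $W^\perp\subset\mathcal B$. Thus $W$ is a second solution, a contradiction. ∎

**Lemma 4.5.** *Every $M$-sparse $w$ satisfies*
$$\frac1M\Big(\sum w_i\Big)^2\le\|w\|^2+2\langle w,u_1\rangle\langle w,u_2\rangle.$$

*Proof.* Put $c_i=\langle w,u_i\rangle$ and $\bar w=\sum w_i/M$. If $c_1c_2\ge0$, the Cauchy–Schwarz inequality suffices. Otherwise we may assume $\bar w\ge0$ and $c_2<0<c_1$.

Choose $T\supset\operatorname{supp}w$ with $|T|=M$. Put $\theta_i=|T\cap S_i|/|S_i|\in(0,1]$ and $\zeta=\bar w\sqrt{s/2}$. Then
$$\begin{aligned}\|w\|^2-M\bar w^2=\|w-\bar w\mathbf 1_T\|^2&\ge\sum_{i=1}^2\frac{(c_i-\theta_i\zeta)^2}{\theta_i}\\&\ge(c_1-\zeta)_+^2+c_2^2+2|c_2|\zeta\ \ge\ 2c_1|c_2|.\qquad∎\end{aligned}$$

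**Theorem 4.6.** *Under rETH, every attainable constant satisfies*
$$C_0^{-2}\le a-\frac{b-a}{2\tau+\sqrt{4\tau^2+1}}.$$

*Proof.* Suppose not. Apply Lemma 4.1 with $\lambda=1/\tau$. Then $c^2+4\tau c=1$, so $c=1/(2\tau+\sqrt{4\tau^2+1})$. Fix the resulting $\varepsilon$ and $\gamma$, and then fix a large $q$.

Take a uniquely satisfiable formula with $N$ variables and $O(N)$ clauses, and apply Lemma 4.3. Suppose the resulting instance has exactly one solution. Lemma 4.4 gives conditions 1 and 2 of Lemma 4.1, because $2\langle w,u_1\rangle\langle w,u_2\rangle\le\langle w,u\rangle^2$. Lemmas 4.4 and 4.5 give condition 3. So in time $q^{O(\ell)}=2^{o(N)}$ we obtain $\hat x$ with $\|\hat x-\mathbf 1_S\|\le\gamma\sqrt s$.

Let $T=\{i:\hat x_i\ge(1-\gamma)/2\}$. Then $|T|\le s/c'$ and $|T\cap S|\ge c's$, where $c'>0$ depends only on $\gamma$. So $T$ contains a fraction at least $c'$ of the lines of $Z$, or of $Z^\perp$. A proper subspace contains at most a fraction $1/q\le c'/2$ of those lines. Hence $\ell$ random elements of $T$ span $Z$ or $Z^\perp$ with probability $2^{-O(\ell)}$. We read off the assignment and check it. Repeating the whole procedure $2^{o(N)}$ times solves the formula.

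The sparsification lemma [19] writes any 3-CNF as a disjunction of $2^{\epsilon N}$ formulas on the same variables, each with $O_\epsilon(N)$ clauses. So Unique 3-SAT can be solved in randomized time $2^{2\epsilon N}$ for every $\epsilon>0$. By the isolation theorem of [18], the same then holds for 3-SAT. This contradicts rETH. ∎

**Remark 3.** The hard systems can be made underdetermined. Multiply $(A,y)$ by a normalized random sign matrix with $O(s\log(ed/s))$ rows. With high probability this preserves the relevant norms within the margins of Lemma 4.1 [2, 16]. In both reductions $s/d$ can be taken arbitrarily small.

## 5. Numerical comparison

We evaluate the constants at the parameters of [1], namely $M=6s$, $\delta_{7s}=0.5$ and $\delta_{6s}=0.4$. The first two rows are quoted from [1].

| Result | $C_0$ | $C_1$ | Polynomial time |
|---|---|---|---|
| Candès et al. [2] | 62 | 30 | yes |
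| Li and Lin [3] | 10.57 | 5.06 | yes |
| Cai and Zhang [4], $\Omega=I$ | 7.53 | 3.29 | yes |
| Reported in [1], $p=0.5$, $s=100$ | 3.83 | 0.88 | no algorithm given |
| Theorem 3.6(i), $s=100$, $j=100$ | 1.70 | 1.51 | yes |
| Theorem 3.6(i), $s=100$, $j=1$ | 1.49 | 13.9 | yes |
| Theorem 3.6(ii), large $s$ | 1.4705 | finite | yes |
| Theorems 4.2 and 4.6 | 1.4703 | any | impossible under either hypothesis |
| Remark 1 | $\sqrt2$ | finite | impossible under either hypothesis |

By Remark 2, no choice of $p$ in (3) gives a constant below $2\sqrt2$ under (2) with these values of $a$ and $b$.

The results also cover a single two-sided constant. Assume only $\delta_{7s}\le0.5$. Theorem 3.6 with $\tau=6$ and Theorem 4.6 with $\tau=7$ then place the best attainable constant between $1.467$ and $1.478$, under rETH.

## 6. Conclusion

Assume Hypothesis W and $\tau\ge6$. Then a polynomial-time method can satisfy the cosparse error estimate under (2) if and only if $b/a<1+4\tau$, and the infimum of its noise constants is $C^*$. The upper bound is unconditional. Under rETH alone, the coefficient $1/(4\tau)$ in $C^*$ is determined to within $1/(64\tau^3)$.

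We have not optimized $C_1$, and our bound on it grows as $C_0$ approaches $C^*$. The exact trade-off between the two constants remains open, as does the exact constant for $\tau\le5$.
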